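# On the identifiability of Archimedean copulas in multivariate competing risks models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two competing risks with known and equal margins, Schwarz, Jongbloed and Van Keilegom (2013) proved that the class of strict Archimedean copulas whose generator has nonzero slope at one is identifiable. They expected their Archimedean results to extend to any number $d$ of risks. We show that this theorem extends if and only if $d\le 4$. For $d\le4$, strictness is not needed. For every $d\ge5$, the class contains two different copulas, with positive densities of any prescribed finite smoothness, that give the same distribution of time and cause of failure. As in the original model, the copula is that of the joint distribution function, not of the joint survival function.

## 1 Introduction

Consider a device that stops working as soon as one of its $d$ components fails. If the components have lifetimes $X_1,\dots,X_d$, one observes the time and the cause of the failure,
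$$Z:=\min_i X_i\quad\text{and}\quad\Delta:=\arg\min_i X_i. \tag{1.1}$$
Suppose that the components are of the same make and that their common lifetime distribution is known from separate tests. We ask whether the observations determine the dependence between the lifetimes.

Without restrictions on the dependence they do not (Tsiatis, 1975; Crowder, 1991). For $d=2$, Schwarz et al. (2013, Theorem 2.3) found a nonparametric class in which they do: the strict Archimedean copulas whose generator satisfies $\varphi'(1-)<0$. The observations give the diagonal section of the copula, and the diagonal section gives the generator (Wysocki, 2012). In their discussion, they suggest that the multivariate extension of their Archimedean results is straightforward.

Later work points in the same direction. Under the slope condition, the diagonal section determines an Archimedean copula in every dimension (Erdely et al., 2014; see Alsina et al., 2006, for Frank's bivariate result). For two risks, Jimenez and Laverny (2026) use this condition to identify nonstrict generators together with suitable parametric margins, and Tedesco (2026) uses it with an excluded categorical covariate. Both papers give log-periodic counterexamples, all of which violate the slope condition.

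The diagonal section, however, is the distribution function of the *maximum*. For two risks the law of the minimum carries the same information. For more risks it gives only an alternating sum of the diagonal sections of all margins of the copula (see Foschi et al., 2021, for such relations). The results above therefore settle the problem for an Archimedean *survival* copula, but not in the model of Schwarz et al. We know of no earlier answer in that model for any $d\ge3$.

In Section 2 we reduce the question to a functional equation. In Section 3 we prove identifiability for $d\le4$, and in Section 4 we construct counterexamples for every $d\geq 5$. Section 5 discusses the scope of the results.

## 2 Known and equal margins

A generator is a continuous, strictly decreasing, convex function $\varphi:[0,1]\to[0,\infty]$ with $\varphi(1)=0$. It is strict if $\varphi(0)=\infty$. Let $\psi$ denote its pseudo-inverse. By McNeil and Nešlehová (2009),
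$$C(u_1,\dots,u_d)=\psi(\varphi(u_1)+\dots+\varphi(u_d))$$
is a copula if and only if $\psi$ is $d$-monotone. This means that $(-1)^l\psi^{(l)}\ge0$ on $(0,\infty)$ for $l\le d-2$, and that $(-1)^{d-2}\psi^{(d-2)}$ is nonincreasing and convex. Two generators give the same copula if and only if they are proportional.

Let $\Omega^d$ be the set of such generators with $\varphi'(1-)<0$, or equivalently with $\psi'(0+)$ finite. Let $\Omega^d_1$ consist of its strict members. The class of Schwarz et al. is $\Omega_1^2$.

Throughout, $(X_1,\dots,X_d)$ has distribution function $C(F_X(x_1),\dots,F_X(x_d))$, where $F_X$ is known and continuous. By inclusion and exclusion, $F_X(Z)$ has distribution function
$$H_\varphi(u)=\sum_{k=1}^d c_k\,\psi(k\varphi(u)),\qquad c_k:=(-1)^{k-1}\binom dk. \tag{2.1}$$
Equivalently,
$$\sum_{k=1}^d c_k\,\psi(ks)=H_\varphi(\psi(s)),\qquad s\ge0. \tag{2.2}$$
Since $F_X(Z)$ is a minimum of $d$ uniform variables, $H_\varphi$ is $d$-Lipschitz.

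The observations thus determine $H_\varphi$. Conversely, if $C$ has a density, exchangeability makes $\Delta$ uniform and independent of $Z$, so that $H_\varphi$ determines the law of $(Z,\Delta)$.

## 3 At most four risks

**Theorem 3.1** *Let $d\in\{2,3,4\}$, and suppose that the margins are known, equal and continuous. Then the class of copulas generated by $\Omega^d$ is identifiable from the distribution of $Z$.*

*Proof.* Let $H_\varphi=H_{\tilde\varphi}$, and normalise so that $\psi'(0+)=\tilde\psi'(0+)=-1$.

*Two or three risks.* The continuous function $v(s)=|\psi(s)-\tilde\psi(s)|/s$ tends to zero at $0$ and at $\infty$. The difference quotients of $H_\varphi$ lie in $[0,d]$. Hence (2.2) gives $v(2s)\le v(s)$ if $d=2$, and $2v(2s)\le v(s)+v(3s)$ if $d=3$. Unless $v=0$, we obtain a contradiction by taking for $2s$ the smallest maximiser of $v$. (A similar argument appears in Lemma 1 of Jimenez and Laverny, 2026.)

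*Four risks.* Exchanging the generators if necessary, we may assume that $\tilde\psi(S_n)\ge\psi(S_n)$ along a sequence $S_n\to\infty$. Then $g=\varphi\circ\tilde\psi$ is finite, continuous and nondecreasing, with $g(S_n)\le S_n$ and $\tilde\psi=\psi\circ g$. The function $\rho(s)=g(s)/s$ tends to $1$ as $s\to0$. Put
$$q=-\psi',\qquad A(t)=3q(2t)-3q(3t)+q(4t),\qquad D=q-A.$$
Both $q$ and $\psi''$ are nonnegative, nonincreasing and convex. Consequently,
$$\begin{aligned}
D(t)&=\int_t^{2t}[\psi''(u)-2\psi''(u+t)+\psi''(u+2t)]\,du\ge0,\\
A(t)-q(2t)&=[q(2t)-q(3t)]+[q(2t)-2q(3t)+q(4t)]\ge0,\\
-A'(t)&=4[\psi''(2t)-2\psi''(3t)+\psi''(4t)]+2\psi''(2t)-\psi''(3t)\ge0.
\end{aligned} \tag{3.1}$$

Write $\rho_k=\rho(ks)$ and, for a function $\phi(t)$,
$$I_s[\phi]=3\int_{\rho_1}^{\rho_2}q(2st)\phi\,dt-3\int_{\rho_1}^{\rho_3}q(3st)\phi\,dt+\int_{\rho_1}^{\rho_4}q(4st)\phi\,dt.$$
By (2.2), $\sum_k c_k[\psi(g(ks))-\psi(kg(s))]=0$, which says that $I_s[1]=0$. Define
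$$\begin{aligned}
e(s)&=\int_1^{\rho_1}q(st)(t-1)\,dt, & \ell(s)&=\int_1^{\rho_1}D(st)(t-1)\,dt,\\
a(s)&=\int_{\rho_1}^{\rho_2}A(st)(\rho_2-t)\,dt, & m(s)&=\int_{\rho_1}^{\rho_2}q(2st)(t-\rho_1)\,dt,\\
r(s)&=\int_{\rho_2}^{\rho_3}q(3st)(t-\rho_2)\,dt.
\end{aligned}$$
All five are nonnegative, whatever the order of the limits. Splitting the integrals in $I_s$ at $1$ and at $\rho_2$, respectively, gives
$$\begin{aligned}
I_s[t-1]&=3e(2s)-3e(3s)+e(4s)-e(s)+\ell(s),\\
I_s[\rho_2-t]&=a(s)+3r(s)-m(2s).
\end{aligned}$$
These two quantities add up to $(\rho_2-1)I_s[1]=0$. Set $\ell_+=\ell\,\mathbf 1_{\{\rho>1\}}$, $\ell_-=\ell\,\mathbf 1_{\{\rho<1\}}$ and
$$J(s)=a(s)-m(s)+\ell_+(s)+\ell_-(2s).$$
We obtain
$$3r(s)+J(s)=[m(2s)-m(s)]+[\ell_-(2s)-\ell_-(s)]+3[e(3s)-e(2s)]-[e(4s)-e(s)]. \tag{3.2}$$

We claim that $J(s)\ge0$. As (3.1) is invariant under scaling, we omit the factor $s$ in the arguments of $q$, $A$ and $D$. If $\rho_1\le\rho_2$, then
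$$a-m\ge\int_{\rho_1}^{\rho_2}q(2t)(\rho_1+\rho_2-2t)\,dt\ge0,$$
because $q$ is nonincreasing. Otherwise $\rho_2<\rho_1\le2\rho_2$, because $g$ is nondecreasing. Let $\mu$ be the point of $[\rho_2,\rho_1]$ nearest to $1$. Then
$$J\ge\iint_{\rho_2<u<t<\rho_1}\big[A(t)-q(2u)+D(t)\mathbf 1_{\{u>\mu\}}+D(2u)\mathbf 1_{\{t<\mu\}}\big]\,du\,dt.$$
The function $M(t)=\min\{A(t),q(2\rho_2)\}$ is nonincreasing, and $M(u)\ge q(2u)$ for $u\ge\rho_2$. Using $\rho_1\le2\rho_2$, we bound the integrand as follows:
$$\begin{aligned}
A(t)-A(2u)&\ge M(t)-M(\rho_1) &&\text{if } t<\mu,\\
q(t)-q(2u)&\ge M(\rho_2)-M(u) &&\text{if } u>\mu,\\
A(t)-q(2u)&\ge M(t)-M(u) &&\text{if } u<\mu<t.
\end{aligned}$$
The integral of the right-hand sides is linear in $M$ and vanishes for constant $M$. It therefore suffices to evaluate it for $M=\mathbf 1_{[\rho_2,\xi]}$ with $\rho_2<\xi<\rho_1$. It then equals $x^2/2+y^2/2-xy\ge0$, where $x=\min(\xi,\mu)-\rho_2$ and $y=\rho_1-\max(\xi,\mu)$. This proves the claim.

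Now integrate (3.2) over $[\varepsilon,S_n/4]$ with respect to $ds/s$. The right-hand side telescopes, leaving terms that involve $\rho$ only on $[\varepsilon,4\varepsilon]$ and on $[S_n/4,S_n]$. The former vanish as $\varepsilon\to0$, since $q\le1$ and $\rho\to1$. The latter are $O(1/S_n)$, since $\rho\le4$ there and $\int_0^\infty q(st)\,dt=1/s$. Hence $r=0$.

As $q>0$ near zero, it follows that $\rho(2s)=\rho(3s)$ for all small $s$. Together with $\rho(0+)=1$, this gives $\psi=\tilde\psi$ on some interval $[0,s_0]$. Solving (2.2) for $\psi(4s)$ extends the equality to $[0,4s_0/3]$, and by induction to $[0,\infty)$. ∎

## 4 Five or more risks

**Theorem 4.1** *Let $d\ge5$ and $m\in\mathbb N$. There are $\varphi,\tilde\varphi\in\Omega_1^d$ with $H_\varphi=H_{\tilde\varphi}$ whose copulas are different and have positive densities of class $C^m$ on $(0,1)^d$. For every continuous common margin, the two copulas give the same distribution of $(Z,\Delta)$.*

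We work in the variable $x=\log s$, and the notation internal to the previous proof is no longer used. For rational $k>0$ let $T_kF(x)=F(x+\log k)$, and put
$$\mathcal K=\sum_{k=1}^dc_kT_k,\qquad K(\lambda)=\sum_{k=1}^dc_kk^\lambda .$$
For $F(x)=1-\psi(e^x)$, equation (2.2) prescribes $\mathcal KF$ as a function of $F$. If $F'=e^{\sigma x}$, this relation is unchanged by adding $\operatorname{Re}e^{\lambda x}$ to $F$, provided that $K(\lambda)=K(\sigma)$.

We let $\sigma$ drift slowly from $1$ to a negative value and follow nonreal roots $\lambda$ for which the perturbation is negligible at both ends. This gives an approximate solution. To correct it, we add a small oscillation that makes the linearised equation solvable by algebra. This device is modelled on the return method of Coron (1992) and the algebraic solvability of Gromov (1986), which were combined by Coron and Lissy (2014). The use of smoothing against a loss of derivatives goes back to Nash (1956).

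### 4.1 The characteristic equation

Write $\langle y\rangle=(1+y^2)^{1/2}$.

**Lemma 4.2** *For $d\ge5$ there are $n\ge1$, points $-\infty=y_0<y_1<\dots<y_n=\infty$ and smooth functions $\lambda_0:\mathbb R\to(-\infty,1)$ and $\lambda_1,\dots,\lambda_n:\mathbb R\to\mathbb C$ with the following properties.*

1. *$\lambda_j^{(l)}(y)=O(\langle y\rangle^{-2-l})$ for $l\ge1$. Moreover, $\lambda_0(y)=1-y^{-2}$ near $-\infty$, and $\lambda_0(\infty)<0$.*
2. *At each point of $[-\infty,\infty]$, the values $\lambda_1,\dots,\lambda_n$ are distinct, have positive imaginary parts, and satisfy $K'(\lambda_j)\ne0$ and $K(\lambda_j)\ne d$.*
3. *$K(\lambda_j)=K(\lambda_0)$ on a neighbourhood of $[y_{j-1},y_j]$, for $1\le j\le n$.*
4. *$\operatorname{Re}\lambda_{j+1}(y_j)>\operatorname{Re}\lambda_j(y_j)$ for $0\le j\le n$, where $\lambda_{n+1}:=\lambda_0$.*

*Proof.* Let $M$ be the maximum of $d$ independent standard exponential variables. For $\sigma<1$, let $Y$ have the standard gamma distribution with shape $1-\sigma$. Expanding the density of $M$ gives
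$$K(\sigma)=\frac{\mathbf E[M^{-\sigma}]}{\Gamma(1-\sigma)}=d\,\mathbf E[(1-e^{-Y})^{d-1}]. \tag{4.1}$$
Thus $0<K(\sigma)<d$ and $K'(\sigma)=-d\operatorname{Cov}(\log Y,(1-e^{-Y})^{d-1})<0$. The first equality in (4.1) continues analytically through $\sigma=1$, where it gives $K(1)=0$ and $K'(1)=-\mathbf E[1/M]<0$.

A *character* is a completely multiplicative function $\chi$ of modulus one on $\{1,\dots,d\}$. Put $K_\chi(\lambda)=\sum c_k\chi(k)k^\lambda$. A *branch* is a smooth family $\Lambda(\sigma)$ of simple roots of $K_\chi(\Lambda)=K(\sigma)$, with $\sigma$ in a compact interval.

Branches persist under small changes of $\chi$. By Kronecker's theorem, every $\chi$ is a limit of characters $k^{it}$ with $t\to\infty$, and for these $K_\chi(\lambda)=K(\lambda+it)$. Finitely many branches, for arbitrary characters, can therefore be replaced by branches for $K$ itself, with disjoint ranges in the upper half-plane and with real parts changed as little as we wish.

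Let $\theta$ be real and completely additive, and take $\chi=e^{it\theta}$ with $t$ small. Put
$$\theta_\sigma=\theta-\frac{\sum_kc_kk^\sigma\theta(k)}{K'(\sigma)}\log,\qquad V(\sigma)=-\sum_kc_kk^\sigma\theta_\sigma(k)^2.$$
On any interval $[\sigma_*,1]$ there is a branch close to $\sigma$, and expansion to second order gives
$$\operatorname{Re}\Lambda(\sigma)=\sigma+\frac{t^2V(\sigma)}{2|K'(\sigma)|}+O(t^3). \tag{4.2}$$
Adding a multiple of $\log$ to $\theta$ does not change $V$, so we may take $\theta(2)=0$. Suppose that $\theta(3)\ne0$. As $\sigma\to-\infty$, we have $\theta_\sigma=\theta+O((3/2)^\sigma)$, and hence $V(\sigma)\sim-\binom d33^\sigma\theta(3)^2$. So there is $\sigma_*<0$ such that $\operatorname{Re}\Lambda(\sigma_*)<\sigma_*$ for all small $t\neq0$.

*The case $d\ge6$.* By Lemma A.1 we can choose $\theta$ with $V(1)>0$. A small perturbation ensures also that $\theta(3)\ne0$. Then $\operatorname{Re}\Lambda(1)>1$ by (4.2). Replace $\Lambda$ by a branch for $K$. Take $n=1$, let $\lambda_0$ decrease from $1$ as in property 1 until it is constantly $\sigma_*$, and put $\lambda_1=\Lambda\circ\lambda_0$.

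*The case $d=5$.* For $\chi(2)=i$, the equation $K_\chi(1)=0$ reads $6\chi(3)+\chi(5)=-5+4i$. It has two solutions, with $\chi(5)=(-5+4i)(3\pm4\sqrt2\,i)/41$. For these,
$$\operatorname{Re}K_\chi'(1)=40\log2-25\log3+5\log(5/3)\,\frac{-15\mp16\sqrt2}{41},$$
which equals $-2.08\ldots$ and $0.73\ldots$, respectively. We obtain branches $\Lambda_1,\Lambda_2$ on some interval $[\sigma_0,1]$, both equal to $1$ at $\sigma=1$. Since their derivatives there are $K'(1)/K_\chi'(1)$, there is $\sigma_1\in(\sigma_0,1)$ with
$$\operatorname{Re}\Lambda_1(\sigma_1)<\operatorname{Re}\Lambda_2(\sigma_1). \tag{4.3}$$

The triangle with sides $6$, $1$, $\sqrt{41}$ is nondegenerate. Both characters therefore continue to solutions of $K_\chi(s)=0$ for real $s$ near $1$. Perturbing them in this way, we keep (4.3) and achieve $\Lambda_1(1)>1>\Lambda_2(1)$. Choose $\sigma_2\in(\sigma_1,1)$ with $\operatorname{Re}\Lambda_2(\sigma_2)<\sigma_2$. Let $\Lambda_3$ be the branch (4.2), with $t$ so small that
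$$\operatorname{Re}\Lambda_3(\sigma_2)>\operatorname{Re}\Lambda_2(\sigma_2)\quad\text{and}\quad\operatorname{Re}\Lambda_3(\sigma_*)<\sigma_*.$$
Replace all three by branches for $K$.

Take $n=3$. Let $\lambda_0$ decrease from $1$ to $\sigma_1$ at $y_1$, increase to $\sigma_2$ at $y_2$, and then decrease until it is constantly $\sigma_*$. Put $\lambda_3=\Lambda_3\circ\lambda_0$. For $j=1,2$ put $\lambda_j=\Lambda_j\circ\tilde\lambda_0$, where $\tilde\lambda_0:\mathbb R\to[\sigma_0,1)$ is smooth, agrees with $\lambda_0$ near $(-\infty,y_2]$, and is eventually constant. ∎

### 4.2 A right inverse

Let $I=\{0,\pm1,\dots,\pm n\}$. Let $\mathbb T$ be the group of nowhere vanishing, completely multiplicative complex functions on $\{1,\dots,d\}$. Its coordinates are the values $z(p)$ at the primes $p\le d$. Substituting $T_p$ for $z(p)$ turns a Laurent polynomial on $\mathbb T$ into a difference operator. For $\xi=(\xi_j)\in\mathbb T^I$ define
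$$P_j(z)=\sum_kc_k\xi_j(k)(z(k)-1),\qquad \Pi_j=\prod_{l\in I\setminus\{j\}}P_l,$$
$$Q_j(u,v)=\sum_kc_k\xi_j(k)\,\big((T_k-1)\Pi_ju\big)\big((T_k-1)\Pi_jv\big),\qquad q_j=Q_j-Q_0.$$
The auxiliary oscillation is the real function
$$u_0(x)=\sum_{\omega\in\Sigma}e^{i\omega x},\qquad\Sigma=\{\pm4^{-l}\omega_0:1\le l\le L\}.$$

**Lemma 4.3** *There is $L=L(d,n)$ such that the following holds for all $\omega_0\in(0,1]$. For $\xi$ near any compact set of tuples with distinct entries, the operator*
$$\mathcal A(u,B)=\big(P_jB_j+q_j(u_0,u)\big)_{j\ne0}$$
*has a right inverse $\mathcal R$ whose entries are finite sums of terms $a(\xi)e^{i\nu x}T_k$, with $a$ smooth and $\nu$ real.*

*Proof.* Put $w_\omega(k)=k^{i\omega}$, so that $P(T)(e^{i\omega x}v)=e^{i\omega x}P(w_\omega T)v$ for every Laurent polynomial $P$. The bilinear operator $q_j$ has symbol $\hat q_j=\hat Q_j-\hat Q_0$, where
$$\hat Q_j(w,w')=\Pi_j(w)\Pi_j(w')\,[P_j(ww')-P_j(w)-P_j(w')].$$
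For $\omega\in\Sigma$ let
$$D_\omega(z)=\prod_{\omega'\in\Sigma\setminus\{\omega\}}\ \prod_{j\in I}P_j(zw_{\omega'-\omega}).$$
With $u=e^{-i\omega x}D_\omega(T)v$ we have
$$q_j(u_0,u)=\sum_{\omega'\in\Sigma}e^{i(\omega'-\omega)x}\,\hat q_j(w_{\omega'},T/w_\omega)\,D_\omega(T)v.$$
By the choice of $D_\omega$, each term with $\omega'\ne\omega$ has $P_j(T)$ as a left factor and can be cancelled through $B_j$. Hence there is an operator $\mathcal B$ of the stated form with $\mathcal A\mathcal B=G(\xi,T)$. Here $G(\xi,z)$ is the matrix with $2n$ rows and with columns
$$P_j(z)e_j\quad(j\ne0),\qquad D_\omega(z)\big(\hat q_j(w_\omega,z/w_\omega)\big)_{j\ne0}\quad(\omega\in\Sigma),$$
the $e_j$ being the unit vectors.

We show that $G(\xi,z)$ has rank $2n$ whenever the $\xi_j$ are distinct. Suppose that a nonzero row vector $(t_l)$ annihilates it, and choose $j$ with $t_j\neq0$. Then $P_j(z)=0$. Consider the Laurent polynomial $R(w)=\sum_lt_l\hat q_l(w,z/w)$. Since $P_j$ divides $\Pi_l$ for $l\ne j$,
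$$R(w)=-t_j\prod_{l\ne j}P_l(w)\prod_{l\in I}P_l(z/w)\qquad\text{on }\{P_j(w)=0\}. \tag{4.4}$$

Take a prime $p\in(d/2,d]$. Then $P_l(w)=a_lw(p)+A_l(w)$, where $a_l\ne0$, and $A_l$ is free of $w(p)$ and contains both $w(2)$ and $w(2)^2$. Substitute $w(p)=-A_j(w)/a_j$ in (4.4). No factor then vanishes identically, for the following reasons.

- If $P_l(w)$ did, $P_l$ would be proportional to $P_j$. Then $\xi_l(k)/\xi_j(k)$ would be constant for $2\le k\le d$. Comparing $k=2$ and $k=4$ shows that the constant is $1$, so $l=j$.
- If $P_l(z/w)$ did, $1/A_j$ would be a Laurent polynomial. But $A_j$ is not a monomial.

Thus $R\ne0$. The logarithms of the primes are rationally independent, so $\omega\mapsto R(w_\omega)$ and $\omega\mapsto\prod_lP_l(zw_\omega)$ are nonzero exponential sums. They lie in a finite-dimensional space that depends only on $d$ and $n$. By compactness of its unit sphere and Hurwitz's theorem, each has at most $N_0=N_0(d,n)$ zeros in $[-1,1]$.

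A nonzero number is a difference of two elements of $\Sigma$ in at most two ways. Hence $D_\omega(z)R(w_\omega)$ vanishes for at most $3N_0$ elements $\omega\in\Sigma$. By assumption it vanishes for all of them, which is a contradiction if $2L>3N_0$.

Given $\xi^0$ with distinct entries, choose primes $p_{jl}$ such that $\pi(\xi)=\prod_{j<l}(\xi_j(p_{jl})-\xi_l(p_{jl}))$ is nonzero at $\xi^0$. By the Nullstellensatz for Laurent polynomials in $(\xi,z)$, some power $\pi^r$ lies in the ideal of the maximal minors of $G$. Cramer's rule then gives a Laurent polynomial matrix $G'$ with $GG'=\pi^r\,\mathrm{Id}$. So $\pi^{-r}\mathcal BG'(\xi,T)$ is a right inverse near $\xi^0$. A partition of unity in $\xi$ completes the proof. ∎

### 4.3 Approximate solutions

Fix functions as in Lemma 4.2, and put $\lambda_{-j}=\bar\lambda_j$ and $\xi_j(k)=k^{\lambda_j(y)}$. The $\xi_j$ are distinct for every $y\in[-\infty,\infty]$, because $\log2/\log3$ is irrational. By property 2 we can choose $\omega_0$ so that, for all such $y$,
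$$K(\lambda_j+i\nu)\ne K(\lambda_j)\qquad(0<|\nu|\le\omega_0,\ 1\le j\le n).$$

If $E_{-j}=\bar E_j$ and $(u,(B_j))$ solves $\mathcal A(u,B)=E$, then so does $(\bar u,(\bar B_{-j}))$. Averaging the two solutions, we regard $\mathcal R$ as a real-linear map that sends $(E_1,\dots,E_n)$ to a *real* function $u$ and functions $B_1,\dots,B_n$.

From now on $y=\delta x$, with $\delta>0$ small. The operators $P_j,\Pi_j,Q_j,q_j,\mathcal A,\mathcal R$ are written with their coefficients to the left of all shifts, and these coefficients are evaluated at $y=\delta x$. Choose
$$0<\gamma<\min\{\operatorname{Re}\lambda_1(-\infty)-1,\ \lambda_0(\infty)-\operatorname{Re}\lambda_n(\infty)\},$$
and put
$$\alpha=\frac{\gamma}{d+2},\qquad W(x)=e^{\alpha|x|},\qquad\kappa(x)=\delta^{1/2}\langle\delta x\rangle^{-2}.$$
For $N>d$, let $\mathcal X_N$ be the space of functions for which
$$\|E\|_N=\max_{0\le l\le N}\ \operatorname*{ess\,sup}_x\ \frac{|E^{(l)}(x)|}{W(x)^{(l-d)_+}}$$
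is finite. Derivatives are weak, and for vectors we take the maximum over the components. Shifts and products are bounded on $\mathcal X_N$. Constants $C$ may depend on $N$ but not on $\delta$, and constants $C_\delta$ may depend on both.

Expand $\frac12q_j(u_0,u_0)=\sum_{\nu\in\Sigma+\Sigma}m_{j\nu}(y)e^{i\nu x}$. For $1\le j\le n$ define
$$B_j^0=-\sum_{\nu\ne0}\frac{m_{j\nu}\,e^{i\nu x}}{K(\lambda_j+i\nu)-K(\lambda_j)},\qquad
\beta_j=-\frac{\frac\delta2[K''(\lambda_j)\lambda_j'-K''(\lambda_0)\lambda_0']+\kappa^2m_{j0}}{K'(\lambda_j)}.$$
Let $L_j$ be primitives of the $\lambda_j$ with $L_{j+1}(y_j)=L_j(y_j)$ for $1\le j<n$. For real $u$ and complex $B=(B_1,\dots,B_n)$, put $U=u_0+u$ and
$$\begin{aligned}
b_0&=\delta^{-1}L_0(\delta x)+\Pi_0(\kappa U),\\
b_j&=\delta^{-1}L_j(\delta x)+\Pi_j(\kappa U)+\int_0^x\beta_j+\kappa^2(B_j^0+B_j).
\end{aligned} \tag{4.5}$$
The function $b_0$ is real. Since $\beta_j=O(\delta\langle y\rangle^{-3})$, its integral is bounded uniformly in $x$ and $\delta$. Finally, let
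$$h_j=e^{-b_j}\mathcal Ke^{b_j}=\sum_kc_k\exp(T_kb_j-b_j).$$

**Lemma 4.4** *Uniformly for $(u,B)$ in bounded subsets of $\mathcal X_N$, and for $1\le j\le n$,*
$$\big\|\kappa^{-2}[h_j-h_0-K(\lambda_j)+K(\lambda_0)]-\mathcal A(u,B)_j-\tfrac12q_j(u,u)\big\|_N\le C\delta^{1/2}.$$

*Proof.* Call a term negligible if its quotient by $\delta^{1/2}\kappa^2=\delta^{3/2}\langle y\rangle^{-4}$ is bounded in $\mathcal X_N$. Write $\equiv$ for equality up to such terms. Braces denote a product of operators formed with the coefficients held fixed. With $\beta_0=B_0^0=B_0=0$,
$$T_kb_j-b_j\equiv\lambda_j\log k+\Big[\tfrac\delta2\lambda_j'\log^2k+\beta_j\log k\Big]+\{(T_k-1)\Pi_j\}(\kappa U)+\kappa^2(T_k-1)(B_j^0+B_j).$$
Indeed, by property 1 the Taylor remainders are of order $\delta^2\langle y\rangle^{-4}$. Holding the coefficients of $\Pi_j$ fixed costs $\delta\langle y\rangle^{-3}\kappa$, and moving $\kappa^2$ past a shift costs $\delta\kappa^2$.

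The last three terms of the display are of order $\delta\langle y\rangle^{-3}$, $\kappa$ and $\kappa^2$. All their products are negligible except the square of the middle one, in which $\kappa$ may be moved past the shifts. Exponentiating and summing over $k$ gives
$$h_j\equiv K(\lambda_j)+\tfrac\delta2K''(\lambda_j)\lambda_j'+K'(\lambda_j)\beta_j+\{P_j\Pi_j\}(\kappa U)+\kappa^2\big[P_j(B_j^0+B_j)+\tfrac12Q_j(U,U)\big].$$
The operator $\{P_j\Pi_j\}$ does not depend on $j$, so it drops out of $h_j-h_0$. Up to negligible terms, $\beta_j$ and $B_j^0$ cancel the terms with $K''$ and the term $\frac12\kappa^2q_j(u_0,u_0)$. ∎

The exact equation will cost one derivative of $u$. The next lemma provides it.

**Lemma 4.5** *For all sufficiently large $N$ and then all sufficiently small $\delta$, there is a real-linear map $\mathcal S:E\mapsto(u,B)$, with $u$ real, such that*
$$\|u\|_{N+1}+\|B\|_N\le C\|E\|_N,\qquad\|\mathcal A\mathcal SE-E\|_N\le\tfrac12\|E\|_N.$$
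*It is continuous with respect to locally uniform convergence.*

*Proof.* Let $\phi$ be a smooth probability density supported in $[-1,1]$. For $0<c<1$ put $\ell(x)=c/\cosh(\alpha x)$ and
$$E^\flat(x)=\int E(x+\ell(x)t)\phi(t)\,dt,\qquad E^\sharp=E-E^\flat.$$
All derivatives of $\ell$ are $O(c)$. So $(E^\flat)^{(l)}$ equals $(E^{(l)})^\flat$ plus similar averages of derivatives of order at most $l$, with smooth coefficients of size $O(c)$. Since $\ell W\le2c$, for small $c$ we obtain
$$\|E^\sharp\|_{N-1}\le C_Nc\,\|E\|_N,\qquad\|E^\sharp\|_N\le3\|E\|_N,\qquad\|E^\flat\|_{N+1}\le C_{N,c}\|E\|_N.$$
The first bound uses the mean value theorem. The last uses one integration by parts in $t$, which costs a factor $1/\ell\le W/c$.

Write $P_j=\sum_{k=1}^da_{jk}T_k$. The coefficients $a_{j1}=d-K(\lambda_j)$ and $a_{jd}=c_dd^{\lambda_j}$ are bounded away from zero. Let $\tau=\log(d/(d-1))$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $x\le-\tau/4$ and to $1$ for $x\ge\tau/4$. Define
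$$B_j^\sharp=T_{1/d}\big(\vartheta E_j^\sharp/a_{jd}\big)+(1-\vartheta)E_j^\sharp/a_{j1}.$$
Then $(P_jB_j^\sharp-E_j^\sharp)(x)$ is a sum of $2d-2$ terms $a(x)E_j^\sharp(x')$, where $x'$ is a fixed translate of $x$. The coefficients $a$ have bounded derivatives, and $|a|\le C_0$ with $C_0$ independent of $N$, $c$ and $\delta$.

Wherever $a(x)\ne0$, either $-\tau/4\le x'\le x-\tau$ or $x+\tau\le x'\le\tau/4$. In both cases $|x'|\le|x|-\tau/2$. Leibniz's rule therefore gives
$$\|P_jB_j^\sharp-E_j^\sharp\|_N\le\big(6dC_0e^{-\alpha\tau(N-d)/2}+C_Nc\big)\|E\|_N.$$
Choose $N$ and then $c$ so that the factor is at most $1/4$, and put $\mathcal SE=\mathcal RE^\flat+(0,B^\sharp)$. The functions $a(\xi)$ in Lemma 4.3 change by $O(\delta)$ under a shift, so $\|\mathcal A\mathcal RE^\flat-E^\flat\|_N\le C\delta\|E\|_N$. The assertions follow. ∎

### 4.4 Proof of Theorem 4.1

Fix $N>d+m$ as in Lemma 4.5. For $\|E\|_N\le1$, let $(u,B)=\mathcal SE$ and define the $b_j$ by (4.5). All estimates below are uniform in $E$. Put $f=e^{b_0}$ and $F(x)=\int_{-\infty}^xf$. By property 1, $F(\infty)<\infty$.

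*Step 1: the perturbation.* Choose $a>0$ so that the intervals $[y_j-3a,y_j+3a]$, $1\le j<n$, are disjoint, and so that on the $j$th of them
$$\operatorname{Re}\lambda_{j+1}>\operatorname{Re}\lambda_j,\qquad K(\lambda_{j+1})=K(\lambda_j)=K(\lambda_0).$$
Let $\zeta_j$ be a smooth function of $y$, equal to $1$ on $[y_{j-1}-a,y_j+a]$ and supported in $[y_{j-1}-2a,y_j+2a]$. Define
$$\eta=\operatorname{Re}\sum_{j=1}^n\zeta_je^{b_j},\qquad Y=\sum_{j=1}^n\big[\mathcal K(\zeta_je^{b_j})-\zeta_j\mathcal Ke^{b_j}\big],\qquad r_j=-\mathbf 1_{\{y_{j-1}<y<y_j\}}\,e^{-b_j}Y.$$
For $d\ge6$ we have $n=1$ and $Y=0$. In general, for small $\delta$, the $j$th summand of $Y$ vanishes unless $y$ lies in $[y_{j-1}-3a,y_{j-1}-a/2]$ or in $[y_j+a/2,y_j+3a]$. On these sets $\operatorname{Re}L_j$ is strictly smaller than $\operatorname{Re}L_{j-1}$ and $\operatorname{Re}L_{j+1}$, respectively. So $Y$ vanishes near the jumps of the indicators, and for some $c'>0$,
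$$\|\kappa^{-2}r_j\|_N\le Ce^{-c'/\delta}. \tag{4.6}$$
By the choice of $\gamma$,
$$|(\eta/f)^{(l)}|\le C_\delta\,e^{-\gamma|x|}\,W^{(l-d)_+},\qquad l\le N. \tag{4.7}$$

*Step 2: the nonlinear term.* For small $\varepsilon>0$ and $t\in[0,1]$, define $g_t$ and $\bar h$ by
$$F(x+g_t(x))=F(x)+t\varepsilon\eta(x),\qquad\bar h(x)=\int_0^1h_0(x+g_t(x))\,dt.$$
The first equation can be written as
$$g_t\,\Theta(x,g_t)=t\varepsilon\eta/f,\qquad\Theta(x,g)=\int_0^1e^{b_0(x+vg)-b_0(x)}\,dv.$$
For $|g|\le1$, the derivative $\partial_g(g\Theta)=f(x+g)/f(x)$ is bounded above and away from zero. The partial derivatives of $\Theta$ of order $l\le N$ are $O(W^l)$. So $g_t$ exists for small $\varepsilon$, and by induction
$$|g_t^{(l)}|\le C_\delta\,\varepsilon\, e^{-\gamma|x|}\,W^l,\qquad l\le N.$$
To see this, differentiate the equation $l$ times. Apart from $\partial_g(g\Theta)\,g_t^{(l)}$, every term on the left contains a factor $g_t^{(i)}$ with $i<l$. Use the induction hypothesis for that factor, and its consequence $|g_t^{(i)}|\le W^{i-1}$ for any others.

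Now write
$$\bar h-h_0=\int_0^1\!\!\int_0^1g_t\,h_0'(x+vg_t)\,dv\,dt.$$
The function $b_0$ depends on $u$ but not on $B$, so $h_0$ is bounded in $\mathcal X_{N+1}$. It follows that
$$|(\bar h-h_0)^{(l)}|\le C_\delta\,\varepsilon\, e^{-\gamma|x|}W^{l+1}=C_\delta\,\varepsilon\,W^{l-d-1},\qquad l\le N.$$
Since $\kappa^{-2}$ is a polynomial, this gives
$$\|\kappa^{-2}(\bar h-h_0)\|_N\le C_\delta\,\varepsilon. \tag{4.8}$$

*Step 3: an exact solution.* Define
$$\Phi(E)_j=E_j-\kappa^{-2}\big[h_j-\bar h-r_j-K(\lambda_j)+K(\lambda_0)\big].$$
By Lemmas 4.4 and 4.5, (4.6) and (4.8), if $\|E\|_N\le\rho\le1$ then
$$\|\Phi(E)\|_N\le\rho/2+C\rho^2+C\delta^{1/2}+C_\delta\,\varepsilon.$$
Choose $\rho$, then $\delta$, then $\varepsilon$ small. Then $\Phi$ maps the ball of radius $\rho$ into itself. This ball is convex, and it is compact for locally uniform convergence. The map $\Phi$ is continuous in that topology: it is built from shifts, local integrals and the monotone equation for $g_t$, and involves no derivatives of $E$. The Schauder–Tychonoff theorem gives a fixed point.

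At the fixed point, $h_j=\bar h+r_j$ on the support of $\zeta_j$. Since $\sum_j\zeta_jr_je^{b_j}=-Y$ and $\bar h$ is real, we get $\mathcal K\eta=\bar h\eta$. Put $\tilde F=F+\varepsilon\eta$ and $\mathcal H=(\mathcal KF)\circ F^{-1}$. Then $\mathcal H'\circ F=h_0$, and therefore
$$\mathcal H(\tilde F)=\mathcal H(F)+\varepsilon\eta\bar h=\mathcal KF+\varepsilon\mathcal K\eta=\mathcal K\tilde F. \tag{4.9}$$

*Step 4: the copulas.* Let
$$\psi(s)=1-\frac{F(\log s)}{F(\infty)},\qquad\tilde\psi(s)=1-\frac{\tilde F(\log s)}{F(\infty)}.$$
Both are of class $C^{N-1}$, with limits $1$ at zero and $0$ at infinity. The functions $b_0'-\lambda_0$ and $b_0'',\dots,b_0^{(d)}$ are bounded by $C\kappa$. Hence, for $1\le l\le d$ and $x=\log s$,
$$F(\infty)(-s)^l\psi^{(l)}(s)=\prod_{i=1}^{l-1}\Big(i-\frac d{dx}\Big)f=f\cdot\Big[\prod_{i=1}^{l-1}(i-\lambda_0)+O(\kappa)\Big].$$
By property 1, $1-\lambda_0$ is at least a positive constant times $\langle y\rangle^{-2}$, while $\kappa=\delta^{1/2}\langle y\rangle^{-2}$. If $\delta$ was chosen small enough, the expression is thus at least a positive constant times $\langle y\rangle^{-2}f$.

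By (4.7), passing from $\psi$ to $\tilde\psi$ changes it by at most $C_\delta\varepsilon e^{-\gamma|x|}f$, so it stays positive if $\varepsilon$ was chosen small enough. Both functions are therefore $d$-monotone and positive, and their copulas have positive $C^m$ densities.

As $1-\lambda_0$ is integrable at $-\infty$, the function $-\psi'(s)=e^{b_0(x)-x}/F(\infty)$ is bounded near $s=0$. By (4.7), $\tilde\psi'(0+)=\psi'(0+)$. The inverses $\varphi,\tilde\varphi$ thus belong to $\Omega_1^d$. Since $\sum c_k=1$, equation (4.9) says that $H_\varphi=H_{\tilde\varphi}$.

If the two copulas were equal, the equal slopes would force $\psi=\tilde\psi$, that is, $\eta=0$. But near $-\infty$ we have $\eta=e^{\operatorname{Re}b_1}\cos(\operatorname{Im}b_1)$, where $\operatorname{Im}b_1$ is continuous and unbounded. So the copulas are different. ∎

## 5 Discussion

Theorem 2.3 of Schwarz et al. (2013) extends to $d$ risks exactly when $d\le4$. In the counterexamples $Z$ and $\Delta$ are independent, so the Koziol–Green type assumption of their Section 3 does not restore identifiability.

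The direct analogue of their level curve criterion (Theorem 2.4) also fails for $d\ge5$. Our two copulas have different diagonal sections, since the diagonal section determines a copula generated by $\Omega_1^d$. Some level set therefore meets the diagonal at different points for the two copulas. The family consisting of these two satisfies the criterion and is not identifiable.

The threshold can be seen in the characteristic equation. Let $d\in\{3,4\}$, $\sigma<1$ and $K(\sigma+it)=K(\sigma)$. Multiplying by $2^{-it}$ and taking real parts gives
$$\Big[\tbinom d22^\sigma-\tbinom d33^\sigma\Big]\big(1-\cos(t\log2)\big)+\tbinom d33^\sigma\big(1-\cos(t\log\tfrac32)\big)=0,$$
which forces $t=0$. Nonreal roots thus cannot cross the line $\operatorname{Re}\lambda=\sigma$, whereas Lemma 4.2 rests on such crossings.

The counterexamples come from a fixed point theorem and are not explicit. The two copulas may be very close to each other, and we have not determined how large the ambiguity can be. It remains open whether it occurs among completely monotone generators, that is, in frailty models. Unequal margins are not treated here.

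## A Appendix

For real functions on $\{1,\dots,d\}$, put
$$[\theta,\theta']=\sum_{k=1}^d(-1)^k\binom{d-1}{k-1}\theta(k)\theta'(k).$$
If $[\theta,1]=0$, then $V(1)=d\,[\theta,\theta]$ in the proof of Lemma 4.2.

**Lemma A.1** *For $d\ge6$ there is a real, completely additive $\theta$ with $[\theta,1]=0$ and $[\theta,\theta]>0$.*

*Proof.* Suppose first that $d=13$ or $d\ge15$. Then there are primes $d/2<p<p'\le d-2$. For $d=13$ take $7$ and $11$, and for $d=15,16$ take $11$ and $13$. For $d\ge17$, the interval $(d/2,d]$ contains at least three primes (Ramanujan, 1919), and we take the two smallest.

Let $\gamma_E$ be Euler's constant. Expanding (4.1) at $\sigma=1$ gives
$$\mu_1:=[\log,1]=\frac{\mathbf E[1/M]}d\in\Big(0,\frac1d\Big),\qquad\mu_2:=[\log,\log]=-\frac2d\,\mathbf E\Big[\frac{\gamma_E+\log M}M\Big]\ge-\frac2d.$$
Here we used that $\mathbf E[1/M]$ decreases in $d$ and equals $6\log2-3\log3<1$ for $d=3$.

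Put $w=\binom{d-1}{p-1}$, $w'=\binom{d-1}{p'-1}$ and $\bar l=(w\log p+w'\log p')/(w+w')$. Let $\theta(k)=\log k$ for $k\ne p,p'$, and
$$\theta(p)=\theta(p')=\bar l+\frac{\mu_1}{w+w'}.$$
This function is completely additive on $\{1,\dots,d\}$, and $[\theta,1]=0$. Moreover,
$$[\theta,\theta]=\frac{ww'}{w+w'}\log^2\frac{p'}p+\mu_2-2\bar l\mu_1-\frac{\mu_1^2}{w+w'}.$$
Since $w,w'\ge\binom{d-1}2$ and $\log(p'/p)\ge2/(d-2)$, the first term exceeds $1$. Hence $[\theta,\theta]>1-(3+2\log d)/d>0$.

For the remaining values of $d$, let $v_p(k)$ be the exponent of $p$ in $k$. Put $g=1-\sum_{p\ge3}v_p$ for $6\le d\le11$, and $g=2-v_3-2\sum_{p\ge5}v_p$ for $d=12,14$. Direct summation gives:

| $d$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 14 |
|---|---|---|---|---|---|---|---|---|
| $[v_2,v_2]$ | 46 | 92 | 177 | 360 | 796 | 1832 | 4162 | 18916 |
| $[v_2,g]$ | 25 | 46 | 80 | 144 | 285 | 610 | 3126 | 12909 |
| $[g,g]$ | 14 | 25 | 42 | 70 | 119 | 204 | 2428 | 9343 |

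In each column $[v_2,v_2][g,g]>[v_2,g]^2$, so the form is positive definite on the span of $v_2$ and $g$. This plane contains some $\theta_0\ne0$ with $[\theta_0,1]=0$. The function $\theta=\theta_0-\theta_0(1)$ is completely additive, and it has the required properties because $[1,1]=0$. ∎
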